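# Exact Residual Errors on Integral Terminal Sliding Surfaces: A Damping Threshold in Order Two and a Maximum Principle for Well-Damped Surfaces of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive smooth second-order sliding mode controller of Wang, Li, He and Gao leaves a residual $|\dot s|\le\Delta$ on a finite-time integral sliding surface. They estimate the tracking error by the static value $(\Delta/\gamma_0)^{1/p}$, where $\gamma_0$ and $p\in(0,1)$ are the position gain and exponent. This paper asks when that estimate is true. For their second-order surface, we characterize the worst ultimate error exactly. The static estimate holds if and only if a normalized damping gain reaches a threshold $\zeta_*(p)\in(1,1+p]$. Below the threshold, it fails in the adaptive closed loop under periodic disturbances of arbitrarily small amplitude. For Bhat–Bernstein surfaces of any order, we prove a maximum principle, and hence the static estimate, whenever all normalized damping gains are at least 8. This constant is independent of the order and of the exponent, and it cannot be replaced by a number below 2.

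**Index Terms**—Integral terminal sliding surface, smooth second-order sliding mode, ultimate bound, resonance, maximum principle.

## I. Introduction

Smooth sliding mode controllers give up exact sliding in exchange for less chattering. Their accuracy therefore depends on how the sliding surface converts a residual into a tracking error. In the 3-DOF helicopter design of [1], this conversion is governed by

$$\ddot e+\gamma_1\lceil\dot e\rfloor^{2p/(1+p)}+\gamma_0\lceil e\rfloor^{p}=\dot s,\qquad |\dot s|\le\Delta .$$

The proof of [1, Theorem 2] absorbs $\dot s$ into $\gamma_0$ and concludes that ultimately $|e|\le(\Delta/\gamma_0)^{1/p}$. This device is used in [2] for first-order surfaces, where it is valid. In order two it produces a time-varying stiffness, which can pump energy into the error. Yet the resulting value is the best conceivable one, since a constant residual attains it. It is natural to ask which gains make it correct.

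The unforced dynamics are well studied. In [3], the second-order equation is shown to be finite-time stable for all positive gains. Its solutions and some vanishing perturbations are analyzed further in [4], [5]. In [6], the feedback is extended to every order for Hurwitz gains and exponents near one, and in [7] that extension serves as a sliding surface. Related sums of signed powers are stabilized with recursively chosen gains in [8].

For persistent inputs, homogeneity gives input-to-state stability [9] and finite homogeneous gains [10], but does not identify their values. In [11], a different homogeneous feedback is designed to be nonovershooting, and its overshoot under perturbations is bounded by a class-$\mathcal K$ function. For linear surfaces, residual bounds are re-examined in [12]. In the linear case the static estimate also follows from Hutchinson's condition $\gamma_k^2\ge4\gamma_{k-1}\gamma_{k+1}$, which makes all poles real [13]. We know of no result that decides the static estimate for $p<1$, where neither poles nor superposition are available.

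The contributions, all for $0<p<1$, are as follows.

1) In order two, the worst ultimate error is characterized exactly for all positive gains. This yields a necessary and sufficient damping threshold and a closed-form bound that is always within a factor 2.72 of the worst case.

2) In every order, an explicit condition of Hutchinson's form, with an absolute constant, yields a maximum principle. The ultimate error is then at most the static value for every bounded residual.

3) The second-order worst case is approached in the adaptive closed loop of [1] by disturbances admissible there.

Two ideas are borrowed. Pumping an oscillator by switching the input at its turning points goes back to Bulgakov [14]. Describing a threshold through test curves in the phase plane follows the treatment of minimal wave speeds in [15].

Section II formulates the problem and proves two propositions. Section III derives the error bounds. Section IV gives examples, and Section V concludes.

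*Notation:* $\lceil x\rfloor^a=|x|^a\operatorname{sgn}x$. Inputs are bounded and measurable, and their bounds and upper and lower limits are essential ones. Solutions are understood in the Carathéodory sense and are not assumed unique.

## II. Problem Formulation and Preliminaries

### A. The error dynamics

Each channel in [1] has the form $\ddot e=g_1v_1+f_1+d_1$. The disturbance $d_1$ and its derivative are bounded. As in the analysis of [1], voltage limits are not modeled. The sliding variable is

$$s=\dot e+\int_0^t\big(\gamma_0\lceil e\rfloor^p+\gamma_1\lceil\dot e\rfloor^{2p/(1+p)}\big)\,d\tau, \tag{1}$$

where $\gamma_0,\gamma_1,p$ are called $\gamma_5,\gamma_6,p_5$ in [1]. The control law [1, (51)] gives

$$\dot s=d_1-L_1\lceil s\rfloor^{\frac{m-1}{m}}-L_2s-\int_0^t\big(L_3\lceil s\rfloor^{\frac{m-2}{m}}+L_4s\big)\,d\tau,\qquad m>2. \tag{2}$$

The positive gains $L_i$ adapt only while $|s|\ge\varepsilon$.

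Differentiating (1) gives the case $n=2$, $\phi=\dot s$ of the Bhat–Bernstein equation

$$\sum_{k=0}^{n}u_k=\phi(t),\qquad u_k=\gamma_k\lceil e^{(k)}\rfloor^{1/r_k},\qquad\gamma_k>0,\quad\gamma_n=1. \tag{3}$$

Throughout, $n\ge2$, $0<p<1$, and

$$r_k=1+(n-k)\nu,\qquad\nu=\frac{1-p}{np}.$$

In particular, $r_0=1/p$ and $r_n=1$. Solutions extend to all later times because the vector field has at most linear growth. If $(e,\phi)$ solves (3), then for every $\lambda>0$ so does

$$\big(\lambda^{r_0}e(t/\lambda^\nu),\ \lambda\phi(t/\lambda^\nu)\big). \tag{4}$$

This scaling multiplies every $u_k$ by $\lambda$.

### B. Definitions and lemmas

**Definition 1.** The *residual gain* $G$ is the supremum of $\limsup_{t\to\infty}\gamma_0|e(t)|^p$ over all solutions of (3) with $|\phi|\le1$.

A constant input shows that $G\ge1$. By (4), if $G$ is finite, then

$$\limsup_{t\to\infty}|e|\le(G\Delta/\gamma_0)^{1/p},\qquad\Delta=\limsup_{t\to\infty}|\phi|, \tag{5}$$

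and no smaller constant works. Thus the static estimate holds exactly when $G=1$.

**Definition 2.** The *normalized damping gains* are

$$\zeta_k=\frac{\gamma_k}{\big(\gamma_{k-1}^{r_{k-1}}\gamma_{k+1}^{r_{k+1}}\big)^{1/(2r_k)}}\quad(1\le k\le n-1),\qquad\zeta=\min_k\zeta_k. \tag{6}$$

For $n=2$, this gives $\zeta=\gamma_1/\gamma_0^{1/(1+p)}$. The substitution $e(t)=\gamma_0^{-1/p}\tilde e(\gamma_0^{1/(2p)}t)$ preserves $G$ and, after dropping the tilde, reduces (3) to

$$\ddot e+\zeta\lceil\dot e\rfloor^{2\sigma}+\lceil e\rfloor^p=\phi,\qquad\sigma=\frac p{1+p}. \tag{7}$$

Write $X=(e,\dots,e^{(n-1)})$ and $\|X\|=\max_{k<n}|u_k|$. A solution is called bounded if $X$ is bounded. The first lemma is a form of the standard homogeneity argument [6], [9].

**Lemma 1.** *Suppose that, for $\phi=0$, the only bounded solution of (3) on $(-\infty,0]$ is zero. Then:*

*(i) Every solution on $[0,\infty)$ is bounded. For any $t_j\to\infty$, a subsequence of $X(t_j+\cdot)$ converges locally uniformly to a bounded solution on $\mathbb R$ whose input lies in $[\liminf\phi,\limsup\phi]$.*

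*(ii) For $\phi=0$, the origin is globally finite-time stable.*

*Proof:* We first show that, for some constant $C$,

$$\|X(t)\|\le C\max\{\|X(0)\|,\|\phi\|_\infty\}\qquad(t\ge0). \tag{8}$$

Otherwise, stop a sequence of counterexamples at their maxima, apply (4), and translate time. This gives solutions on $[-\tau_j,0]$ with

$$\|X_j\|\le\|X_j(0)\|=1,\qquad X_j(-\tau_j)\to0,\qquad\|\phi_j\|_\infty\to0.$$

Extend them to the left as constants. They are equi-Lipschitz and satisfy the unforced equation up to errors that tend uniformly to zero. By Arzelà–Ascoli, a subsequence converges to a nonzero bounded unforced solution on $(-\infty,0]$, a contradiction.

Statement (i) now follows from Arzelà–Ascoli and weak-* compactness of the inputs.

For $\phi=0$, the same compactness gives a time $T$ such that $\|X(0)\|\le1$ implies $\|X(T)\|\le1/2$. By (4), successive halvings take times at most $T2^{-j\nu}$, which have a finite sum. Together with (8), this proves (ii). ∎

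**Lemma 2.** *For (7) with any $\zeta>0$:*

*(i) Lemma 1 applies, and under a constant input every solution converges to the equilibrium.*

*(ii) A solution on $[0,T]$ that avoids $(e,\dot e)=(0,0)$ is unique. It depends continuously on the initial state and on uniformly bounded inputs in $L^1$.*

*Proof:* (i) For constant $\phi$, the energy $\dot e^2/2+|e|^{1+p}/(1+p)-\phi e$ has its only minimum at the equilibrium. Its derivative is $-\zeta|\dot e|^{1+2\sigma}$. Along a bounded solution on $(-\infty,0]$, it therefore has a limit at $-\infty$. Limits of backward translates have constant energy, so they are the equilibrium. Hence the energy of the original solution is identically minimal. The case $\phi=0$ verifies the hypothesis of Lemma 1, and Lemma 1(i) then gives convergence.

(ii) Let $e_1,e_2$ have the same nonzero state at time $0$, and put $w=e_1-e_2$. For small $t>0$, they have the same sign and satisfy $|e_i|\ge c_0t$ for some $c_0>0$. Monotonicity of the damping gives

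$$\frac d{dt}|\dot w|\le\big|\lceil e_1\rfloor^p-\lceil e_2\rfloor^p\big|\le Ct^{p-1}|w|\le Ct^p\max_{[0,t]}|\dot w|.$$

Gronwall's inequality yields local forward uniqueness. Continuous dependence follows from uniqueness and Arzelà–Ascoli. ∎

### C. Two new propositions

The first proposition removes the derivatives from (3) one at a time. If a partial sum of the terms is too large, its last term must grow without bound in reversed time.

**Proposition 1.** *Let $\zeta\ge8$ and $c=8/\zeta$. Consider a bounded solution of (3) on $(-\infty,T]$ with $\phi\le b$, where $b\in\mathbb R$. Define*

$$S_k=u_0+\dots+u_k-b,\qquad N_0=0,\qquad N_k=\max_{1\le i\le k}3^{i-k}|u_i|.$$

*Then $S_k\le cN_k$ at all times for $0\le k\le n-1$. In particular, $u_0\le b$.*

*Proof:* Put

$$z_k=\lceil u_k\rfloor^{r_k}=\gamma_k^{r_k}e^{(k)},\qquad\omega_k=\gamma_k^{r_k}/\gamma_{k+1}^{r_{k+1}}.$$

Then $\dot z_k=\omega_kz_{k+1}$ and $\omega_k/\omega_{k-1}=\zeta_k^{2r_k}$. The $r_k$ form an arithmetic progression, so for $i=k-j$ with $j\ge1$,

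$$\omega_k/\omega_i\ge\zeta^{j(r_{i+1}+r_k)}=\zeta^{j(r_i+r_{k+1})}\ge\zeta^{jr_i+r_{k+1}}. \tag{9}$$

We use downward induction on $k$. The inequality holds almost everywhere for $k=n$, because $S_n\le0$. Assume it for $k+1$.

**Step 1: the next term has a definite sign.** The induction hypothesis reads

$$S_k+u_{k+1}\le c\max\{|u_{k+1}|,N_k/3\}.$$

Consider each value of the maximum and use $c\le1$. Almost everywhere on the set $\{S_k>cN_k/3\}$, this gives

$$-u_{k+1}\ge\min\{S_k/2,\ S_k-cN_k/3\}>0. \tag{10}$$

This settles the case $k=0$. Indeed, if $S_0>0$ at some time, then $u_0$ increases in reversed time and $z_0$ grows at least linearly. That contradicts boundedness.

**Step 2: estimates in reversed time.** Let $k\ge1$, and suppose that $S_k>cN_k$ at a time $t_1$. Regard all quantities as functions of $\tau=t_1-t\ge0$. Set

$$h=S_k(0)/c>N_k(0),\qquad H(\tau)=h+u_k(\tau)-u_k(0).$$

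Let $I$ be the maximal interval starting at $0$ on which $H$ is nondecreasing and

$$|u_{k-j}(\tau)-u_{k-j}(0)|\le0.3\,c\,(3/8)^{j-1}H(\tau),\qquad1\le j\le k. \tag{11}$$

It is closed and contains $0$.

Since $|u_k(0)|<h$, we have $|u_k|\le H$ on $I$. For $1\le j\le k-1$, we have $|u_{k-j}|\le3^jh+0.3H$. Hence

$$|u_{k-j}|\le1.1\cdot3^jH\quad(0\le j\le k-1),\qquad N_k\le1.1H. \tag{12}$$

The right sides of (11) sum to at most $0.48cH$. Therefore

$$S_k\ge ch+(H-h)-0.48cH\ge0.52cH.$$

It follows that $S_k-cN_k/3\ge0.15cH$. By (10), $-u_{k+1}\ge cH/8=H/\zeta$. Thus, almost everywhere on $I$,

$$\frac{dz_k}{d\tau}\ge\omega_k(H/\zeta)^{r_{k+1}}. \tag{13}$$

**Step 3: the lower terms cannot keep up.** Let $i=k-j\ge0$ and $\tau\in I$. Apply (13), and change variables first to $z_k$ and then to $\eta=H$. Since $|u_k|\le H$, we have $dz_k=r_k|u_k|^{r_k-1}d\eta\le r_k\eta^{r_k-1}d\eta$. Also $r_{i+1}-r_{k+1}+r_k=r_i$ and $r_k\le r_i$. Hence

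$$\int_0^\tau H^{r_{i+1}}\,d\tau'\le\frac{\zeta^{r_{k+1}}}{\omega_k}\int_h^{H(\tau)}r_k\eta^{r_i-1}\,d\eta\le\frac{\zeta^{r_{k+1}}}{\omega_k}H(\tau)^{r_i}.$$

Put $\beta=1.1\cdot3^{j-1}\ge1$. By (12), (9) and $r_{i+1}\le r_i$,

$$|z_i(\tau)-z_i(0)|\le\omega_i\beta^{r_{i+1}}\int_0^\tau H^{r_{i+1}}\,d\tau'\le\big(\beta\zeta^{-j}H(\tau)\big)^{r_i}.$$

For $r\ge1$, one has $|\lceil x\rfloor^{1/r}-\lceil y\rfloor^{1/r}|\le2|x-y|^{1/r}$. Consequently,

$$|u_i(\tau)-u_i(0)|\le2\beta\zeta^{-j}H\le0.275\,c\,(3/8)^{j-1}H.$$

Thus (11) is strict throughout $I$, as is the inequality $S_k>cN_k/3$. If $I$ had a finite endpoint, both would persist beyond it, and (10) would keep $H$ increasing there. This contradicts maximality, so $I=[0,\infty)$.

Finally, (13) and $H\ge h$ make $z_k$ unbounded. This contradiction completes the induction. ∎

The second proposition concerns (7). On $[-1,1]$, put

$$V(x)=\int_x^1\lceil\xi\rfloor^p\,d\xi=\frac{1-|x|^{1+p}}{1+p}.$$

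Call $D\in(0,1]$ *feasible* if some continuous $W\ge0$ satisfies

$$W(x)+D(1-x)\le V(x)+\zeta\int_x^1(2W)^\sigma\,d\xi,\qquad-1\le x\le1. \tag{14}$$

Such a function necessarily has $W(1)=0$.

**Proposition 2.** *For every $\zeta>0$, there is a largest feasible number $D_*$, and the following hold.*

*(i) $\min\{1,\zeta/(1+p)\}\le D_*<\zeta$.*

*(ii) Every bounded solution of (7) on $\mathbb R$ with $|\phi|\le1$ satisfies $|e|^p\le1/D_*$.*

*(iii) Let $0<A'<D_*^{-1/p}$. There are $T_0>0$, a $C^2$ function $s$ with $|\dot s|\le1$, and a solution $e$ for $\phi=\dot s$ such that $\max|e|>A'$ and*

$$s(0)=e(0)=\dot e(0)=0,\qquad(s,e)(t+T_0)=-(s,e)(t).$$

*Moreover, $\lceil s\rfloor^\alpha$ is $C^1$ for every $\alpha>1/3$.*

*Proof:* **Step 1: closedness.** Let feasible pairs $(D_j,\zeta^{(j)})$ converge to $(D,\zeta)$, with $D>0$. The corresponding $W_j$ are uniformly bounded, by (14) and $\sigma<1$. By Fatou's lemma, $\overline W=\limsup W_j$ satisfies (14). The continuous function

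$$V-D(1-x)+\zeta\int_x^1(2\overline W)^\sigma\,d\xi$$

dominates $\overline W$, so it also satisfies (14). Feasibility is therefore a closed condition in $(D,\zeta)$.

**Step 2: a feasible number.** Define

$$W_1(x)=\begin{cases}(1-x)^{1+p}/2,&0\le x\le1,\\(1-x^2)/2,&-1\le x\le0.\end{cases}$$

Then $W_1\le(1-x^2)/2\le V$. We claim that

$$W_1+(1-x)-V\le(1+p)\int_x^1(2W_1)^\sigma\,d\xi. \tag{15}$$

For $x\ge0$, the left side is at most $W_1+(1-x)^2/2\le(1-x)^{1+p}$, which equals the right side. For $x\le0$, the left side is at most $1+|x|$. The right side is at least

$$1+(1+p)|x|\int_0^1(1-\xi)^\sigma\,d\xi=1+\frac{1+p}{1+\sigma}|x|\ge1+|x|.$$

Now take $D=\min\{1,\zeta/(1+p)\}$ and $W=DW_1+(1-D)V\ge W_1$. Multiplying (15) by $D$ gives (14). By Step 1, $D_*$ exists, and it satisfies the lower bound in (i).

**Step 3: infeasible numbers.** Suppose that some $D\ge\zeta$ is feasible. Put

$$Z(x)=\int_x^1\big[(2W)^\sigma-1\big]\,d\xi,\qquad\mu=2\sigma\zeta.$$

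Then $0\le W\le V+\zeta Z$, so $Z(-1)\ge0$. By concavity,

$$-Z'\le\sigma(2W-1)\le\sigma(2V-1)+\mu Z.$$

Multiplying by $\exp(\mu x)$ and integrating gives

$$\exp(-\mu)Z(-1)\le2\sigma\int_0^1\cosh(\mu x)\,(2V-1)\,dx.$$

On $[0,1]$, the first factor increases, while the second decreases and has mean $-p/(2+p)$. Chebyshev's integral inequality makes the integral negative. This contradiction proves (i).

**Step 4: the upper bound.** Suppose that a solution as in (ii) has $A=\sup|e|>D_*^{-1/p}$. After taking a limit of translates and possibly changing sign, we may assume $e(0)=A$. Use (4) to make $A=1$. Then $|\phi|\le\Delta$ for some $\Delta<D_*\le1$.

We have $\dot e(0)=0$, and $\ddot e<0$ almost everywhere near $0$. Hence $\dot e>0$ on a maximal interval $(t_0,0)$. As $t\downarrow t_0$, we have $e\to x_0\ge-1$ and $\dot e\to0$. If $t_0=-\infty$, the last limit follows from boundedness of $\ddot e$.

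Write $\dot e^2/2=K(e)$ on this interval. Then $K$ is continuous on $[x_0,1]$ and vanishes at both ends. The energy balance gives

$$K(x)+\Delta(1-x)\ge V(x)+\zeta\int_x^1(2K)^\sigma\,d\xi.$$

Subtracting (14) with $D=D_*$ yields

$$K(x)-W(x)\ge(D_*-\Delta)(1-x)+\zeta\int_x^1\big[(2K)^\sigma-(2W)^\sigma\big]\,d\xi. \tag{16}$$

The integral is $o(1-x)$ as $x\uparrow1$, so $K>W$ just below $1$. Since $K(x_0)=0$, there is a largest $x<1$ with $K(x)\le W(x)$. At that point the right side of (16) is positive, a contradiction. This proves (ii).

**Step 5: pumping.** For $A\ge1$, start at $(-A,0)$ with $\phi\equiv1$. Call the initial interval on which $\dot e>0$ a *swing*, and let $P(A)$ be the position at its end.

If the swing ends in finite time, then $\ddot e\le0$ at its end, so $P(A)\ge1$. Otherwise, $P(A)=1$ by Lemma 2(i).

Suppose that $P(A)\le A$. Rescale the starting position to $-1$. The input becomes $D=A^{-p}$, and the endpoint $x_1$ satisfies $D^{1/p}\le x_1\le1$. The kinetic energy obeys

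$$K(x)=\int_x^{x_1}\big[\zeta(2K)^\sigma+\lceil\xi\rfloor^p-D\big]\,d\xi.$$

Extend $K$ by zero on $[x_1,1]$. The integrand is nonnegative there, so $W=K$ satisfies (14). Thus $A^{-p}$ is feasible. We conclude that

$$P(A)>A\qquad\text{for }1\le A<D_*^{-1/p},$$

and that these swings end in finite time.

The map $P$ is lower semicontinuous. Indeed, nearby solutions have $\ddot e>0$ on a common initial interval. By Lemma 2(ii), they keep $\dot e>0$ on the remainder of any compact initial part of the swing.

Consequently, the iterates $A_0=1$, $A_{j+1}=P(A_j)$ eventually exceed $A'$. Otherwise they would increase to some $A\le A'$ with $P(A)\le A$.

Alternating $\phi=\mp1$ therefore steers $(1,0)$ to a point with $|e|>A'$ in a finite time $T$, along a path that avoids the origin. By Lemma 2(ii), the same is achieved from all states near $(1,0)$ by one $C^1$ input with $|\phi|\le1$ that equals $1$ initially.

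**Step 6: a periodic residual.** Start from rest with $s=t^3$ for small $t\ge0$, and raise $\dot s$ smoothly to $1$. Follow any solution of (7) with $\phi=\dot s$. Hold $\dot s=1$ until the state is near $(1,0)$ and $s>T+1$.

Next apply the input from Step 5, during which $s$ stays positive. Then return $s$ to zero in a $C^2$ manner with $|\dot s|\le1$. Keep $s$ positive until the final instant $t_2$, and take $s=(t_2-t)^3$ just before it.

Now hold $s=0$. By Lemma 1(ii), the state is zero after a finite time. Repeating the whole construction with alternating signs proves (iii). ∎

## III. Error Bounds and Surface Design

### A. The second-order surface

**Theorem 1.** *Let $n=2$, $0<p<1$, $\gamma_0,\gamma_1>0$ and $\zeta=\gamma_1/\gamma_0^{1/(1+p)}$.*

*(i) The residual gain is $G=1/D_*$. In particular,*

$$\frac1\zeta<G\le\max\Big\{1,\frac{1+p}{\zeta}\Big\}.$$

*(ii) There is a number $\zeta_*(p)\in(1,1+p]$ such that $G=1$ if and only if $\zeta\ge\zeta_*(p)$. It tends to $1$ as $p\to0$ and to $2$ as $p\to1$.*

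*Proof:* Lemma 1(i) and Proposition 2(ii) give $G\le1/D_*$. Proposition 2(iii) gives the reverse inequality, and Proposition 2(i) gives the bounds.

Feasibility of $D=1$ is monotone and closed in $\zeta$. It holds at $\zeta=1+p$ and fails for $\zeta\le1$. This defines $\zeta_*(p)$ and gives its limit as $p\to0$.

Finally, fix $\zeta<2$. The step response of the linear equation with $p=1$ exceeds $1$. By Arzelà–Ascoli and uniqueness for that equation, the step responses of (7) converge to it on compact intervals as $p\to1$. Hence they also exceed $1$ for $p$ near $1$. Extended by zero into the past, they are bounded solutions on $\mathbb R$. Proposition 2(ii) then gives $D_*<1$. Therefore $\liminf_{p\to1}\zeta_*(p)\ge2$. ∎

**Remark 1.** The following estimate is valid for all positive gains:

$$\limsup_{t\to\infty}|e|\le\left(\frac\Delta{\gamma_0}\max\Big\{1,\frac{(1+p)\gamma_0^{1/(1+p)}}{\gamma_1}\Big\}\right)^{1/p}.$$

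Since $G\ge\max\{1,1/\zeta\}$, it exceeds the true worst case by a factor of at most $(1+p)^{1/p}<2.72$.

### B. Surfaces of arbitrary order

**Theorem 2 (maximum principle).** *Let $n\ge2$ and $0<p<1$. Suppose that $\zeta_k\ge8$ for $1\le k\le n-1$. Then the following hold for (3).*

*(i) Every solution is bounded, and*

$$\liminf_{t\to\infty}\phi\le\liminf_{t\to\infty}\gamma_0\lceil e\rfloor^p\le\limsup_{t\to\infty}\gamma_0\lceil e\rfloor^p\le\limsup_{t\to\infty}\phi.$$

*In particular, $G=1$. The unforced origin is globally finite-time stable.*

*(ii) Suppose that $\dot e(0)=\dots=e^{(n-1)}(0)=0$, and that $\gamma_0\lceil e(0)\rfloor^p$ and all values of $\phi$ lie in $[a,b]$. Then $\gamma_0\lceil e(t)\rfloor^p\in[a,b]$ for all $t\ge0$.*

*(iii) If moreover $\zeta>16$, then, with $\Delta=\limsup|\phi|$,*

$$\limsup_{t\to\infty}\gamma_k|e^{(k)}|^{1/r_k}\le\frac{2\Delta}{1-16/\zeta},\qquad1\le k\le n-1.$$

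*Proof:* **Step 1.** Apply Proposition 1 to $e$ and to $-e$. Every bounded solution on $(-\infty,T]$ with $a\le\phi\le b$ then satisfies

$$a-cN_k\le u_0+\dots+u_k\le b+cN_k,\qquad0\le k\le n-1. \tag{17}$$

For $k=0$, this reads $a\le u_0\le b$. Taking $a=b=0$ verifies the hypothesis of Lemma 1. Applying (17) to the limits of translates in Lemma 1(i) proves (i).

For (ii), extend the solution into the past as the equilibrium with input $\gamma_0\lceil e(0)\rfloor^p$, and apply (17).

**Step 2.** Consider a limit of translates, whose input satisfies $|\phi|\le\Delta$. At any fixed time, put $U=\max_{1\le k<n}|u_k|$, so that $N_k\le U$. Subtracting consecutive instances of (17) gives $U\le2\Delta+2cU$. Since $2c=16/\zeta<1$, this proves (iii). ∎

**Remark 2.** Gains with $\zeta_k=8$ for all $k$ are given by

$$\gamma_{n-j}=\Big(\mu^{j}\,8^{-j(j-1)(1+\nu(j+1)/3)}\Big)^{1/(1+j\nu)},\qquad0\le j\le n.$$

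Here $\mu>0$ is a free speed parameter, so any value of $\gamma_0$ can be prescribed.

**Remark 3.** At $p=1$, Hutchinson's condition reads $\zeta_k\ge2$. Theorem 2 extends its time-domain consequence to all $p\in(0,1)$, with 8 in place of 2. By Theorem 1(ii), no constant below 2 works for all $n$ and $p$. The best constant in $[2,8]$ is not determined here.

### C. The adaptive closed loop

One might hope that controller (2) cannot generate the harmful residuals. The next theorem shows that it can.

**Theorem 3.** *Consider (1)–(2) with any $m>2$, $\varepsilon>0$ and positive initial gains $L_i$. Let $G$ be as in Theorem 1.*

*(i) Every solution with bounded $\dot s$ satisfies (5) with $\Delta=\limsup|\dot s|$.*

*(ii) For every $G'\in(0,G)$, there are periodic $C^1$ disturbances $d_1$ of arbitrarily small amplitude, each admitting a periodic closed-loop solution that starts from zero error and satisfies*

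$$\gamma_0\max|e|^p>G'\max|\dot s|.$$

*Thus the static estimate holds for all disturbances admissible in [1], and all ultimate bounds $\Delta$ on $|\dot s|$, if and only if $\zeta\ge\zeta_*(p)$.*

*Proof:* Statement (i) follows by differentiating (1).

For (ii), take $(s,e)$ from Proposition 2(iii) with $(A')^p=G'$, and undo the normalization leading to (7). The scaling (4) preserves $\gamma_0\max|e|^p/\max|\dot s|$ and multiplies $s$ by $\lambda^{1+\nu}$. For small $\lambda$, we have $|s|<\varepsilon$ at all times, so the gains $L_i$ stay constant. Define

$$d_1=\dot s+L_1\lceil s\rfloor^{\frac{m-1}m}+L_2s+\int_0^t\big(L_3\lceil s\rfloor^{\frac{m-2}m}+L_4s\big)\,d\tau.$$

Then (2) holds. Equation (1) also holds, because its two sides have the same derivative and both vanish at $0$.

The integrand is antiperiodic, so $d_1$ is periodic. It is $C^1$ because $(m-1)/m>1/3$. Hence $d_1$ and $\dot d_1$ are bounded. Finally, $\max|d_1|\to0$ as $\lambda\to0$. ∎

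**Remark 4.** Theorem 3 concerns the radius obtained after [1, (57)]. The qualitative conclusion that a bounded residual gives a bounded error holds for all positive gains.

## IV. Analytical Examples

### A. Example I: The helicopter gains

The simulations in [1] use $p=0.6$ and $\gamma_0=\gamma_1=5$. Here $\zeta=5^{3/8}\approx1.83>1+p$, so the static estimate is correct for that tuning.

The gains $\gamma_0=5$, $\gamma_1=1$ are also allowed in [1] and have the same static value. They give $G>5^{5/8}$. The worst ultimate error then exceeds the static value by a factor greater than $5^{25/24}>5.3$.

### B. Example II: Oscillation without resonance

A linear second-order surface satisfies the static estimate exactly when it does not oscillate. This equivalence fails for every $p\in(0,1)$. Take

$$1+p\le\zeta<(1+p)(2\sigma)^{-\sigma},$$

which is possible because $2\sigma<1$. Theorem 1 gives $G=1$.

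Now consider an unforced solution of (7) while $e>0$, and put $\theta=-\dot e/e^{(1+p)/2}$. Then

$$\dot\theta=e^{-(1-p)/2}Q(\theta),\qquad\frac{d\ln e}{d\theta}=-\frac\theta{Q(\theta)},\qquad Q(\theta)=1-\zeta\lceil\theta\rfloor^{2\sigma}+\frac{1+p}2\theta^2.$$

The minimum of $(1+\frac{1+p}2\theta^2)\theta^{-2\sigma}$ over $\theta>0$ is $(1+p)(2\sigma)^{-\sigma}$. Hence $Q\ge c_0(1+\theta^2)$ for some $c_0>0$.

Since $e$ is bounded, it follows that $e\to0$ and $\theta\to\infty$ in finite time. Integrating the second equation shows that $\theta e^{(1+p)/2}$ has a positive limit, so $e$ crosses zero with nonzero speed.

By symmetry, every nonzero free solution changes sign infinitely often before it settles. Nevertheless, no bounded residual can push the ultimate error above its static value.

### C. Example III: The comparison surface

The surface used for comparison in [1, (64)], with arbitrary gains $\gamma,\beta>0$ inserted, gives

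$$\ddot e+\gamma\big\lceil e+\beta\lceil\dot e\rfloor^{3/2}\big\rfloor^{1/3}=\phi,\qquad|\phi|\le\Delta.$$

For $\Delta>0$, its static value $e_*=(\Delta/\gamma)^3$ is exceeded for every choice of gains.

Indeed, for $\phi\equiv\Delta$ the vector field is $C^1$ near $(e_*,0)$, and its linearization is a center. A solution starting at rest slightly below $e_*$ makes a full turn, exceeds $e_*$, and has zero velocity again slightly below $e_*$. A sufficiently slow transfer back to the starting point requires only $|\phi|<\Delta$. Repeating these two motions gives a periodic solution with $\max e>e_*$.

Thus, of the two surfaces in [1], only the proposed one can be tuned to its static bound against all bounded residuals.

### D. Example IV: A third-order surface

For $n=3$ and $p=1/4$, consider

$$\dddot e+130\lceil\ddot e\rfloor^{1/2}+41\lceil\dot e\rfloor^{1/3}+\lceil e\rfloor^{1/4}=\phi.$$

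Here $\zeta_1=41/130^{1/3}>8$ and $\zeta_2=130/41^{3/4}>8$. By Theorem 2, every solution with $|\phi|\le\Delta$ satisfies $\limsup|e|\le\Delta^4$. A solution starting from the zero state satisfies $|e|\le\Delta^4$ at all times.

## V. Conclusion

On the second-order integral terminal surface, the static error estimate is correct exactly when the normalized damping reaches a threshold $\zeta_*(p)\in(1,1+p]$. Below that threshold, the adaptive smooth controller can produce a resonant residual. In every order and for every $p\in(0,1)$, normalized damping gains of at least 8 give a maximum principle, and hence the smallest ultimate error that the position gain permits. A closed form for $\zeta_*(p)$ and the best order-independent constant remain open.
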